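# A Short Proof of Probabilistic Temporal Logic Satisfaction via Pascal's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning under a bounded temporal logic constraint, an agent must complete a task with a prescribed probability in every training episode. Lin, Yüksel, Yazıcıoğlu and Aksaray (2024) certify this with a closed-form lower bound on the success probability of a shortest-path policy. They derive the bound from the first-passage distribution of a worst-case random walk. In this paper, we prove the same bound, under the same hypotheses, from Pascal's rule and an induction on the remaining time. No auxiliary random process is needed. The induction also shows that their recursive bound is never weaker than the closed-form one, which they had observed numerically. We then recover the guarantee for their switching algorithm.

## 1. Introduction

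A reinforcement learning (RL) agent improves by experimenting, yet it may have duties that cannot wait until training ends. For example, a robot may have to finish a delivery on time in each episode while it searches for reward. Bounded temporal logic (BTL) describes such duties, and an automaton turns them into the problem of reaching a set of states before a deadline.

Several works bound this reachability probability when the dynamics are only partly known. Aksaray et al. (2021) give a binomial bound when no transition increases the distance to the goal by more than one. Lin et al. (2023) compute a bound by solving a linear program for each state and time. Lin et al. (2024), our source and the closest work, allow any bounded increase in distance and give a closed-form bound in their Theorem 1. This is their main technical result: it certifies the hypothesis of their switching guarantee (their Theorem 3), which then takes a few lines. Its proof has three stages. First, the system is replaced by a random walk, which is taken to be the worst case without a comparison argument. Next, the walk's paths are partitioned by first-passage time, using six probability identities and the fact that the walk cannot overshoot its target. Finally, two families of paths are counted. We know of no other proof.

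We replace all three stages by one observation. The closed form is a linear transform of binomial terms, so it inherits Pascal's rule from them. The satisfaction probability obeys the same rule as an inequality, and an induction compares the two. The tools are classical. The quotient of series that we use is the standard first-passage generating function (Feller, 1968, Ch. XIII), although the proof does not need this interpretation. Induction on the horizon appears in Lemma 1 of Lin et al. (2023) and in the proof of the hitting time theorem by van der Hofstad and Keane (2008). Our contribution is to apply these tools directly to the closed form.

## 2. Preliminaries: Product MDPs

Consider a BTL formula $\phi$ with time bound $T$, represented by a finite automaton. Running this automaton alongside a Markov decision process (MDP) gives a *product MDP*. It has finite sets of states $S_P$ and actions $A$, transition probabilities $\Delta_P(p,a,p')$, initial states $P_{init}$, and accepting states $F_P$. An episode satisfies the constraint, with the temporal relaxation allowed in the source, if it visits $F_P$ within $T$ steps. We use nothing else about this construction.

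**Definition 1 (Distance).** Fix $\epsilon\in[0,1)$. A transition $(p,a,p')$ is *$\epsilon$-stochastic* if $\Delta_P(p,a,p')\ge 1-\epsilon$. The distance $D(p)$ is the length of a shortest path of such transitions from $p$ to $F_P$, or $\infty$ if there is none.

**Definition 2 (Policy $\pi^\epsilon_{GO}$).** At state $p$, the stationary policy $\pi^\epsilon_{GO}$ takes an action $a$ that minimizes
$$\min\{D(p') : \Delta_P(p,a,p')\ge 1-\epsilon\},$$
where $\min\emptyset=\infty$. We write $K(p,p')=\Delta_P(p,\pi^\epsilon_{GO}(p),p')$.

## 3. Problem Statement

Let $V_k(p)=Pr(p\xrightarrow{k}F_P;\pi^\epsilon_{GO})$ be the probability that $\pi^\epsilon_{GO}$, started at $p$, visits $F_P$ within $k$ steps. Thus $V_k=1$ on $F_P$, while for $p\notin F_P$,
$$V_0(p)=0,\qquad V_k(p)=\sum_{p'}K(p,p')\,V_{k-1}(p')\quad(k\ge1).\tag{1}$$

**Problem 1.** Suppose that we know only which transitions have positive probability and which are $\epsilon$-stochastic. Given a threshold $Pr_{des}\in(0,1]$, bound $V_k(p)$ from below, and use the bound to certify that each learning episode satisfies $\phi$ with probability at least $Pr_{des}$.

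## 4. Proposed Proof

### 4.1 Bounds for the Constraint Satisfaction Policy

The closed-form bound uses the following hypothesis of the source, where $\delta$ is written $\delta_{max}$.

**Assumption 1.** There is an integer $\delta\ge1$ such that $D(p')\le D(p)+\delta$ whenever $\Delta_P(p,a,p')>0$.

For integers $m,d\ge0$, put
$$b_m(d)=\binom{m}{q}\epsilon^{q}(1-\epsilon)^{m-q},\qquad q=\frac{m-d}{1+\delta},$$
with $b_m(d)=0$ unless $q\in\{0,1,\dots,m\}$. As usual, $0^0=1$ and $\binom m0=1$. (The appendix covers a literal reading of the source's convention for $\binom m0$.) The numbers $f_m$ below are called $P(T_m)$ in the source.

**Theorem 1** (Lin et al., 2024, Theorem 1). *Under Assumption 1, let $k\ge1$, and let $d=D(p)$ satisfy $0<d<\infty$. Then*
$$V_k(p)\ \ge\ lb^c[p][k]:=\sum_{m=1}^k f_m,\qquad\text{where}\quad f_m=b_m(d)-\sum_{j=1}^{m-1}b_{m-j}(0)\,f_j.\tag{2}$$

**Proof.** *Step 1: the bound obeys Pascal's rule.* For every $d\ge0$, consider the formal power series $B_d=\sum_{m\ge0}b_m(d)x^m$. Its constant term is $1$ if $d=0$ and $0$ otherwise, so we may define $L_k(d)$ by
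$$\sum_{k\ge0}L_k(d)\,x^k=\frac{B_d}{(1-x)B_0}.\tag{3}$$
Clearly $L_k(0)=1$. Now let $d\ge1$. The recursion in (2) says that $B_0\sum_{m\ge1}f_mx^m=B_d$. Hence $L_k(d)=f_1+\dots+f_k$ is the claimed bound. Pascal's rule $\binom mq=\binom{m-1}{q}+\binom{m-1}{q-1}$ gives
$$B_d=x\big[(1-\epsilon)B_{d-1}+\epsilon B_{d+\delta}\big].$$
Dividing by $(1-x)B_0$ and comparing coefficients, we obtain
$$L_0(d)=0,\qquad L_k(d)=(1-\epsilon)L_{k-1}(d-1)+\epsilon L_{k-1}(d+\delta)\quad(k\ge1).\tag{4}$$
In particular, every $L_k(d)$ is at most $1$.

*Step 2: induction on $k$.* We show that
$$V_k(p)\ge L_k(d)\quad\text{for all states $p$ and all integers } d\ge D(p).\tag{5}$$
If $p\in F_P$, the left side is $1$. Otherwise $d\ge1$, and both sides vanish for $k=0$. Let $k\ge1$. A shortest path from $p$ begins with a transition to distance $D(p)-1$. By Definition 2, some state $p^*$ therefore has $K(p,p^*)\ge1-\epsilon$ and $D(p^*)\le d-1$. Remove mass exactly $1-\epsilon$ from $K(p,\cdot)$ at $p^*$. By Assumption 1, the remaining mass $\epsilon$ lies on states of distance at most $d+\delta$. So (1), the induction hypothesis and (4) give
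$$V_k(p)\ \ge\ (1-\epsilon)L_{k-1}(d-1)+\epsilon L_{k-1}(d+\delta)=L_k(d).$$
This proves (5), and the case $d=D(p)$ is the theorem. ∎

Allowing every $d\ge D(p)$ in (5) is what keeps the induction short. Transitions that do better than the worst case are covered automatically, so we need neither a coupling nor the monotonicity of $L_k$.

**Corollary 1.1.** *Under Assumption 1, an initial state $p_0$ with $0<D(p_0)<\infty$ and $lb^c[p_0][T]\ge Pr_{des}$ has $V_T(p_0)\ge Pr_{des}$.*

**Proof.** Take $k=T$ in Theorem 1. ∎

The same induction handles the source's recursive bound. Let $U(p)$ be the set of probability vectors $\mu$ that have the same support as $K(p,\cdot)$ and satisfy $\mu(p')\ge1-\epsilon$ whenever $K(p,p')\ge1-\epsilon$. Algorithm 2 of the source computes
$$lb^r[p][k]=\begin{cases}1,&p\in F_P,\\ 0,&D(p)>k,\\ \displaystyle\inf_{\mu\in U(p)}\sum_{p'}\mu(p')\,lb^r[p'][k-1],&\text{otherwise.}\end{cases}$$
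The first assertion below is the source's Theorem 2. The second is supported there only by numerical examples.

**Theorem 2.** *For all $p$ and $k$, we have $V_k(p)\ge lb^r[p][k]$. Under the hypotheses of Theorem 1, we also have $lb^r[p][k]\ge lb^c[p][k]$.*

**Proof.** Since $K(p,\cdot)\in U(p)$, the first assertion follows from (1) by induction on $k$, as in Lin et al. (2023). For the second, repeat Step 2 with $lb^r$ in place of $V$. Every $\mu\in U(p)$ splits exactly as $K(p,\cdot)$ did, so the inequality passes to the infimum. The only new case is $d\ge D(p)>k$. There $L_k(d)=0$ by (3), because $x^d$ divides $B_d$. ∎

### 4.2 Guarantee for the Switching-based Algorithm

For an initial state $p$, let $n$ count the earlier episodes that began at $p$ and used $\pi^\epsilon_{GO}$. Suppose that $n_S$ of them succeeded and $n_F$ failed. For a parameter $z>0$, the lower confidence limit of Wilson (1927) for $V_T(p)$ is
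$$Pr_{low}(p)=\frac{n_S+z^2/2-z\sqrt{n_Sn_F/n+z^2/4}}{n+z^2},$$
and we set $Pr_{low}(p)=0$ if $n=0$.

**Definition 3 (Switching).** An episode starting at $p$ selects $\pi^\epsilon_{GO}$ with probability
$$Pr_{switch}(p)=\frac{Pr_{des}}{\max\{Pr_{des},\,Pr_{low}(p)\}},$$
or with probability $1$ during an initial sampling phase. If selected, $\pi^\epsilon_{GO}$ runs until $F_P$ is reached or the episode ends. An arbitrary RL algorithm chooses all other actions.

The source states its guarantee "with high confidence", which it defines to mean that the guarantee holds whenever the Wilson limit is valid. We make this condition explicit, and bound its failure probability in the appendix.

**Theorem 3** (Lin et al., 2024, Theorem 3). *Suppose that $V_T\ge Pr_{des}$ on $P_{init}$. Consider any episode, and let $p_0$ be its initial state. On the event $Pr_{low}(p_0)\le V_T(p_0)$, the episode satisfies $\phi$ with probability at least $Pr_{des}$, conditionally on the past.*

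**Proof.** The probability is at least $Pr_{switch}(p_0)V_T(p_0)$. This is at least $Pr_{des}$ because $V_T(p_0)\ge\max\{Pr_{des},Pr_{low}(p_0)\}$. ∎

## 5. Illustrative Example

Let $\delta=2$, $d=1$ and $k=4$. Formula (2) gives $f_1=1-\epsilon$, $f_2=f_3=0$, and
$$f_4=4\epsilon(1-\epsilon)^3-3\epsilon(1-\epsilon)^2f_1=\epsilon(1-\epsilon)^3.$$
Recurrence (4) yields the same total without any cancellation:
$$L_4(1)=(1-\epsilon)+\epsilon L_3(3)=(1-\epsilon)+\epsilon(1-\epsilon)^3.$$
More generally, since $L_k(d)=0$ for $d>k$, (4) tabulates the bound for all distances and all $k\le T$ in $O(T^2)$ arithmetic operations.

## 6. Conclusion

The closed-form bound of Lin et al. (2024) satisfies Pascal's rule, and one induction compares it with the satisfaction probability. This removes the worst-case walk, the first-passage decomposition and the path counting from the proof, while leaving the hypotheses and the bound unchanged. The same induction gives the ordering $lb^c\le lb^r\le V$.

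## Appendix

The following two remarks concern how the source's statements are read. The proofs above do not use them.

**The binomial convention.** The source sets $\binom mq=0$ for $q\notin\mathbb Z^+$. Read literally, this makes $\binom m0=0$, although its derivation requires $\binom m0=1$. The literal reading only weakens the bound.

Indeed, the only term of (2) that changes is $b_d(d)=(1-\epsilon)^d$. By (3), deleting this term has no effect for $k<d$. For $k\ge d$, it lowers the bound by $(1-\epsilon)^d r_{k-d}$, where $\sum_n r_nx^n=1/((1-x)B_0)$. The $r_n$ are uniquely determined by
$$\sum_{j=0}^n b_j(0)\,r_{n-j}=1\qquad(n\ge0).$$
Consider a walk from $0$ with independent steps $+1$ and $-\delta$, of probabilities $1-\epsilon$ and $\epsilon$. It is at $0$ at time $j$ with probability $b_j(0)$. Splitting on its last visit to $0$ up to time $n$ shows that its probabilities of avoiding $0$ at times $1,\dots,n$ solve the same equations. Hence $r_n\ge0$.

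**The confidence level.** The source relies on the nominal coverage of the Wilson interval, which is approximate. We show that the condition in Theorem 3 holds in all of the first $N$ episodes with probability at least
$$1-N\,|P_{init}|\,e^{-Pr_{des}z^2/2}.$$
This estimate is conservative and is informative only for large $z$. It requires the counters to record only episodes that use $\pi^\epsilon_{GO}$, as in Section 4.2 and in the source's text. (The source's pseudocode also updates them after the other episodes.)

Fix $p\in P_{init}$ and put $g=V_T(p)\ge Pr_{des}$. We may assume $g<1$, since $Pr_{low}\le1$. Draw the successive runs of $\pi^\epsilon_{GO}$ from $p$ independently in advance. For fixed $n\ge1$, the number $n_F$ of failures among the first $n$ runs is binomial with mean $\lambda=n(1-g)$.

The Wilson limit is the smaller root of the convex quadratic $y\mapsto(n_S-ny)^2-z^2ny(1-y)$, which is nonpositive at $y=n_S/n$. Therefore $Pr_{low}(p)>g$ implies $n_S-ng>z\sqrt{ng(1-g)}$, that is, $n_F<\lambda-z\sqrt{g\lambda}$.

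A binomial variable $X$ of mean $\lambda>0$ satisfies $\Pr(X\le\lambda-t)\le e^{-t^2/(2\lambda)}$ for $t\ge0$ (Janson et al., 2000, Theorem 2.1). The event above thus has probability at most $e^{-gz^2/2}\le e^{-Pr_{des}z^2/2}$. A union bound over $p\in P_{init}$ and $1\le n\le N$ gives the claim.
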